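# On the Solution Selected by the Inexact Proximal Point Method for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable pseudomonotone equilibrium problems whose bifunction is weakly upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. Their proximal subproblems may have many solutions, and different choices may lead to different limits. We prove that in finite dimension this ambiguity disappears asymptotically. As the infimum of the bounded sequence of regularization parameters tends to infinity and the total error tends to zero, the limits of all inexact proximal sequences from a given point approach a single solution. This solution depends continuously on the starting point. The result holds even when the associated continuous trajectory does not converge, and the selected solution may differ from both the center of that trajectory and the Tikhonov limit. In infinite dimension the conclusion fails, even for exact iterations.

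*Mathematics Subject Classification.* 47J25, 49J40, 90C33.

*Key words.* Pseudomonotone equilibrium problem, inexact proximal point method, selection of solutions, extragradient method.

## 1. Introduction

In what follows $\mathcal H$ is a real Hilbert space, $K\subset\mathcal H$ is nonempty, closed and convex, and $f:K\times K\to\mathbb R$ vanishes on the diagonal. We write $S$ for the solution set of the equilibrium problem

$$\text{Find } x\in K \text{ such that } f(x,y)\ge 0\quad\forall y\in K. \tag{1}$$

We assume that $S\neq\emptyset$, and that $f$ is pseudomonotone and satisfies the usual continuity and convexity conditions $(A_1)$, $(A_2)$ of Section 2. Given $c_k>0$ and $\delta_k\ge0$, the inexact proximal point method picks any $x^k\in K$ with

$$f(x^k,y)+c_k\langle x^k-x^{k-1},y-x^k\rangle\ge-\delta_k\quad\forall y\in K. \tag{2}$$

For monotone problems the exact subproblems are uniquely solvable and the method is classical [13, 15]. Pseudomonotone problems lack this uniqueness. Tam, Yao and Yen [16] studied them in the case of variational inequalities, and Hung and Muu [12] in the case of (1).

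Hung and Muu proved that the lack of uniqueness is harmless for the Tikhonov method. As its parameter and relative error tend to zero, all approximate solutions tend to the solution nearest to the initial guess. Their introduction announces a common limit for the proximal method too. However, their Theorems 3.8 and 3.9 show only that each proximal sequence converges to *some* solution, and for fixed parameters there need be no common limit (Example 2.3 below).

The Tikhonov result is asymptotic in the parameter, so it is natural to pose the proximal question in the same way. For $\eta>0$, we call a sequence in $K$ satisfying (2) an *$\eta$-sequence from $a\in K$* if

$$\|x^0-a\|\le\eta,\qquad \frac1\eta\le\inf_k c_k\le\sup_k c_k<\infty,\qquad \sum_k\frac{\delta_k}{c_k}\le\eta .$$

Do the limits of all $\eta$-sequences from $a$ approach one point as $\eta\to0$?

We prove that they do whenever $\dim\mathcal H<\infty$, with no further hypothesis (Theorem 3.6). The common limit $\sigma(a)$ defines a continuous retraction of $K$ onto $S$. In infinite dimension the answer is negative (Theorem 3.7). For finite-dimensional Lipschitz variational inequalities, the extragradient method selects the same point $\sigma(a)$ as its step tends to zero (Corollary 3.9).

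To see the difficulty, take $c_k=c$ large. For a number of steps of order $c$, the iterates follow a continuous trajectory. That trajectory may circle forever, as it does for bilinear saddle point problems. The iterates then converge only because of the discretization error, which acts over about $c^2$ steps. This second phase can change the selected solution (Proposition 3.10), so the trajectory alone does not answer the question. We show that all trajectories defined on the whole real line are reparametrized orbits of a single linear rotation. It follows that the second phase is asymptotically independent of the parameters and of the choices made in (2).

The closest earlier results concern monotone problems. The long-time behavior of proximal sequences has been compared with that of the continuous flow for square-summable steps $1/c_k$, which are excluded here, and for convex minimization; see [10] and the survey [14]. Contraction semigroups act isometrically on their limit sets [8], and Theorem 3.3 is a pseudomonotone counterpart of this fact. Evolutions driven by bifunctions are studied in [6, 7]. We know of no earlier version of Theorem 3.6, even for general monotone problems.

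Section 2 collects known facts and two elementary lemmas. Section 3 contains the main results and ends with their application to variational inequalities.

## 2. Preliminaries

**Definition 2.1.** The bifunction $f$ is *pseudomonotone* on $K$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in K$.

Our *standing assumptions* are that $f$ is pseudomonotone, $S\ne\emptyset$, and

$(A_1)$ $f(\cdot,y)$ is weakly upper semicontinuous for every $y\in K$;

$(A_2)$ $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in K$.

**Proposition 2.2.** (See [12, Proposition 2.2 and Theorem 3.8].) *Under the standing assumptions:*

a) *$S$ is closed and convex, and $f(y,s)\le0$ for $y\in K$, $s\in S$;*

b) *the restriction of* (1) *to any nonempty bounded closed convex subset of $K$ is solvable;*

c) *each subproblem* (2) *has an exact solution, and every $\eta$-sequence converges weakly to a point of $S$.*

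Put $\tau_k=1/c_k$, $e_k=2\delta_k/c_k$ and $u^k=x^{k-1}-x^k$. Then (2) reads

$$\|x^k-y\|^2+\|u^k\|^2\le\|x^{k-1}-y\|^2+2\tau_kf(x^k,y)+e_k\quad\forall y\in K. \tag{3}$$

Hence every $\eta$-sequence satisfies

$$\|x^j-s\|^2+\sum_{k=i+1}^j\|u^k\|^2\le\|x^i-s\|^2+2\eta\qquad(s\in S,\ i\le j). \tag{4}$$

**Example 2.3.** On $K=\mathbb R^2$ let $\varphi(x)=(x_2)_++(x_1+x_2-1)_+$ and

$$f(x,y)=\max_{\lambda\in\{1/3,\,2\}}\lambda\big(\varphi(y)-\varphi(x)\big).$$

The standing assumptions hold. For both values of $\lambda$, the proximal map of $\lambda\varphi$ solves (2) exactly with $c_k=1$. From $(0,2)$, the choice $\lambda=2$ leads to the solution $(0,0)$. The choice $\lambda=1/3$ leads through $(-\frac13,\frac43),(-\frac13,1),\dots$ to the solution $(-\frac13,0)$.

The next lemma is a form of the classical description of null polarities. A related result for maps $T$ such that $T$ and $-T$ are both pseudomonotone is proved in [4].

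**Lemma 2.4.** *Let $G:\mathbb R^n\to\mathbb R^n$ satisfy*

$$\operatorname{sign}\langle G(y),z\rangle=-\operatorname{sign}\langle G(z),y\rangle\quad\forall y,z. \tag{5}$$

*Then there is a skew-symmetric linear map $J$ such that each $G(y)$ is a positive multiple of $Jy$.*

*Proof.* Let $W$ be the span of the range of $G$. By (5), $G$ vanishes exactly on $W^\perp$, and $G(y)$ is a positive multiple of $G(P_Wy)$. So we may assume that $W=\mathbb R^n\neq\{0\}$. By (5), $G(y)\perp y$, whence $n\ge2$. Also, $G(y)^\perp$ depends only on the line $\mathbb Ry$, so $G$ induces a self-map of projective space. This map has three properties.

- It preserves collinearity. Let $y\in\operatorname{span}(y_1,y_2)$ and $z\perp G(y_1),G(y_2)$. Then $G(z)\perp y$, so $z\perp G(y)$. Thus $G(y)\in\operatorname{span}(G(y_1),G(y_2))$.
- It is injective. Suppose $y_1,y_2$ are independent and $G(y_1),G(y_2)$ are parallel. Put $z=G(y_1)$ and choose a nonzero $y\in\operatorname{span}(y_1,y_2)$ orthogonal to $G(z)$. Then the nonzero vector $G(y)$ is both parallel and orthogonal to $z$, which is impossible.
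- It is surjective. Given a hyperplane with basis $z_1,\dots,z_{n-1}$, choose $y\ne0$ orthogonal to all $G(z_i)$. Then $G(y)$ is normal to the hyperplane.

By the fundamental theorem of projective geometry, a collinearity-preserving bijection of a real projective space of dimension at least two is induced by a linear map [3, Section 5.4]. So for $n\ge3$ we get $G(y)=\lambda(y)Jy$, with $J$ invertible and $\lambda(y)\ne0$. For $n=2$ this holds with $J$ the rotation by a right angle.

Since $Jy\perp y$, the map $J$ is skew-symmetric. By (5), $\lambda(y)\lambda(z)>0$ whenever $\langle Jy,z\rangle\ne0$. Any two nonzero vectors $y$ admit a common such $z$, so $\lambda$ has constant sign. Replace $J$ by $-J$ if necessary. ∎

We write $D^+$ and $D^-$ for the upper right and upper left Dini derivatives. A continuous function is nonincreasing if either of them is everywhere nonpositive.

**Lemma 2.5.** *Let $E\ge0$ be continuous on the triangle $\{\alpha,\beta\ge0,\ \alpha+\beta\le r\}$, with $E(0,0)=0$. Suppose that, for a constant $C\geq 0$,*

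$$\min\{D^+_\alpha E,\,D^+_\beta E\}\le CE\quad\text{wherever }\alpha+\beta<r.$$

*Then $E$ has a zero on the side $\alpha+\beta=r$.*

*Proof.* Let $\varepsilon>0$. At any point off that side, the function $e^{-C(\alpha+\beta)}E-\varepsilon(\alpha+\beta)$ has a negative upper right derivative in one variable. Its minimum, which is nonpositive, is therefore attained on that side. At the minimizer, $E\le\varepsilon re^{Cr}$. Let $\varepsilon\to0$. ∎

## 3. Main results

### 3.1. Limit trajectories and their rigidity

In this subsection $\dim\mathcal H<\infty$, the set $K$ is compact, and the standing assumptions hold.

A *trajectory* is a continuous map $x$ from an interval into $K$ such that

$$\|x(t')-y\|^2-\|x(t)-y\|^2\le2(t'-t)\max_{t\le r\le t'}f(x(r),y)\qquad(t\le t',\ y\in K). \tag{6}$$

This adapts the integral inequalities of monotone evolution theory [5, 7]. By $(A_1)$,

$$D^\pm\|x(t)-y\|^2\le2f(x(t),y). \tag{7}$$

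The distance from a trajectory to any solution is nonincreasing. A constant map on a nondegenerate interval is a trajectory exactly when its value lies in $S$. A trajectory defined on $\mathbb R$ is called *complete*.

The *interpolant* of an $\eta$-sequence is defined by $X(t)=x^k$ for $t_k\le t<t_{k+1}$, where $t_k=\tau_1+\dots+\tau_k\to\infty$.

**Lemma 3.1.** a) *Let $X_n$ be interpolants of $\eta_n$-sequences, with $\eta_n\to0$. Then the suprema of their step lengths tend to zero, and a subsequence of $X_n$ converges locally uniformly to a trajectory on $[0,\infty)$. If $T_n\to\infty$, a subsequence of $X_n(T_n+\cdot)$ converges locally uniformly to a complete trajectory.*

b) *Trajectories are uniformly equicontinuous, and their locally uniform limits are trajectories.*

*Proof.* Summing (3), we obtain

$$\|X(t')-y\|^2-\|X(t)-y\|^2\le2\theta\max_{t\le r\le t'}f(X(r),y)+2\eta, \tag{8}$$

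where $\theta\ge0$ and $|\theta-(t'-t)|\le\eta$. Each $f(\cdot,y)$ is bounded above on $K$. Fix a finite $\varepsilon$-net of $K$, and take for $y$ a point of the net within $\varepsilon$ of $X(t)$. Then

$$\|X(t')-X(t)\|\le\varepsilon+\big(\varepsilon^2+C_\varepsilon(t'-t+\eta)\big)^{1/2},$$

with $C_\varepsilon$ independent of the sequence and of $t,t'$. This proves the claim about step lengths, and the Arzelà–Ascoli argument gives continuous subsequential limits. By $(A_1)$, inequality (8) yields (6) in the limit. The same argument with $\eta=0$ proves b). ∎

In particular, a trajectory on $[0,\infty)$ starts from every point of $K$.

Call a nonempty compact set *invariant* if it is a union of ranges of complete trajectories. By b), the set of cluster points of a trajectory as $t\to+\infty$, or as $t\to-\infty$, is invariant. So is

$$R:=\{x(0):x\text{ is a complete trajectory}\}\supset S.$$

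**Lemma 3.2.** *Let $M$ be invariant.*

a) *Along every trajectory, $\min_{w\in M}\|x(t)-w\|$ and $\max_{w\in M}\|x(t)-w\|$ are nonincreasing.*

b) *The set $\operatorname{conv}M$ meets $S$.*

c) *A trajectory on $(-\infty,T]$ has constant distance from each point of $S$.*

*Proof.* a) Let $w\in M$ be nearest to, or farthest from, $y=x(t)$. Let $z$ be a complete trajectory in $M$ with $z(0)=w$. Apply (7) to $z$ at time $0$, from the right in the first case and from the left in the second. This gives $f(w,y)\ge0$, hence $f(y,w)\le0$. Now (7) for $x$ shows that the squared minimum has $D^+\le0$ at $t$, and the squared maximum has $D^-\le0$ at $t$.

b) The function $\max_{w\in M}\|\cdot-w\|^2$ has a unique minimizer, which lies in $\operatorname{conv}M$. By a), a trajectory starting there is constant.

c) Let $N$ be the set of cluster points at $-\infty$. The distance from $x(t)$ to $N$ is nonincreasing and tends to zero as $t\to-\infty$. Hence $x(t)\in N$ for all $t$. For $s\in S$, the monotone function $\|x(t)-s\|$ has a limit at $-\infty$, so $\|\cdot-s\|$ is constant on $N$. ∎

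**Theorem 3.3.** *Let $\dim\mathcal H<\infty$ and let $K$ be compact. Under the standing assumptions, after a suitable choice of origin there is a skew-symmetric linear map $J$ such that:*

a) *$S=\{w\in R:Jw=0\}$;*

b) *every complete trajectory has the form $x(t)=e^{-\theta(t)J}x(0)$, where $\theta$ is an increasing homeomorphism of $\mathbb R$ with $\theta(0)=0$.*

*Proof.* Restrict the problem to the compact set $\operatorname{conv}R$. Complete trajectories remain complete trajectories, and solutions remain solutions. If $w\in R$ solves the restricted problem, then a complete trajectory through $w$ is constant by Lemma 3.2 c), so $w\in S$. It therefore suffices to treat the case $K=\operatorname{conv}R$.

Place the origin in the relative interior of $S$ and replace $\mathcal H$ by the span of $K$. At the end we extend $J$ by zero. The case $K=\{0\}$ is trivial.

Let $h(y)=\max_{w\in K}\langle w,y\rangle=\max_{w\in R}\langle w,y\rangle$. By Lemma 3.2 c), each nonempty set $R\cap\{\|w\|=r\}$ is invariant. Apply Lemma 3.2 a) to these sets, subtract $r^2$ from the squared distances, and take the minimum or maximum over $r$. We find that, along every trajectory,

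$$\|y(t)\|^2-2h(y(t))\quad\text{and}\quad\|y(t)\|^2+2h(-y(t))\quad\text{are nonincreasing.} \tag{9}$$

*Step 1: the origin is interior to $K$.* Suppose not. Let $T$ be the cone generated by $K$, and let $T^*=\{v:\langle v,x\rangle\ge0\ \forall x\in K\}$. The cone $T^*$ meets $\operatorname{int}T$. Otherwise some $b\ne0$ would be nonnegative on $T$ and nonpositive on $T^*$, giving $b\in T^*$ and $\|b\|^2\le0$.

Since $0\notin\operatorname{int}T$, we can take a unit vector $v\in T^*\cap\operatorname{int}T$. Then $h(-v)=0<h(v)$. Also $v\perp S$, because the origin is relatively interior to $S$. Choose $\lambda,\mu>0$ with $\lambda v-\mu K\subset K$.

For $0<\varepsilon\le\lambda$, let $N$ be the set of cluster points at $+\infty$ of a trajectory from $\varepsilon v$. By (9), every $y\in N$ satisfies

$$h(y)\ge\varepsilon h(v)-\varepsilon^2/2,\qquad h(-y)\le\varepsilon^2/2.$$

The inclusion $\lambda v-\mu K\subset K$ gives $\lambda\langle v,y\rangle\ge\mu h(y)-h(-y)$. For small $\varepsilon$, the right side is positive on $N$. So $\operatorname{conv}N$ misses $S$, contrary to Lemma 3.2 b).

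*Step 2: near the origin the problem is tangent to spheres.* Choose $\rho>0$ so that the closed ball of radius $2\rho$ about the origin lies in the convex hull of finitely many points of $K$. By $(A_1)$ and convexity, $f(y,z)$ is bounded above for $y\in K$ and $\|z\|\le2\rho$. Hence, for $\|y\|\le\rho$, the sets

$$A(y)=\{u:f(y,z)\ge\langle u,z-y\rangle\ \ \forall z\in K\}$$

are nonempty, convex and uniformly bounded. By $(A_1)$, the map $A$ has closed graph.

Peano's theorem holds for inclusions with these properties [1, Chapter 2]. So $\dot y\in-A(y)$ can be solved backward in time from any $y_0$ with $\|y_0\|<\rho$, for as long as the solution does not reach the sphere of radius $\rho$. By the definition of $A$, the solution is a trajectory.

Let $U$ be an open ball about the origin on which $h<\rho^2$, and let $y_0\in U$. For $t\le0$, (9) gives

$$2\rho\|y(t)\|\le h(y(t))\le h(y_0)+\tfrac12\|y(t)\|^2.$$

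This excludes $\|y(t)\|=\rho$. The solution therefore exists on $(-\infty,0]$, and its norm is constant by Lemma 3.2 c). Thus $\dot y\perp y$ almost everywhere. Letting $t\uparrow0$ and using the closed graph, we find $G(y_0)\in A(y_0)$ orthogonal to $y_0$. Consequently,

$$f(y,z)\ge\langle G(y),z\rangle\qquad(y\in U,\ z\in K). \tag{10}$$

*Step 3: the tangent field is linear up to a factor.* For $y,z\in U$, let $P(y,z)$ be the statement $\langle G(y),z\rangle>0$. It implies $f(y,z)>0$, hence $f(z,y)<0$ by pseudomonotonicity, hence $P(z,-y)$ by (10).

Applying this implication four times returns to $P(y,z)$, so it is an equivalence. Thus (5) holds on $U$. Extend $G$ to $\mathcal H$ by assigning to each $y\notin U$ the value of $G$ at a positive multiple of $y$ in $U$. This preserves (5). Let $J$ be given by Lemma 2.4.

For $s\in S$ and $y\in U$ we have $\langle G(y),s\rangle\le f(y,s)\le0$. Hence $Js=0$.

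*Step 4: complete trajectories follow $J$.* Let $x$ be complete, so that $\|x\|$ is constant. Suppose that $y\in U$ and $\langle Jx(r),y\rangle\le0$ on $[t,t']$. Then (10) gives $f(y,x(r))\ge0$, so $f(x(r),y)\le0$. By (6), $\langle x(t)-x(t'),y\rangle\le0$. The bipolar theorem now yields

$$x(t)-x(t')\in\overline{\operatorname{cone}}\,\{Jx(r):t\le r\le t'\}, \tag{11}$$

where the right side denotes the closed convex conic hull.

If $Jx\equiv0$, then $x$ is constant by (11), and its value is in $S$.

Otherwise, consider a maximal open interval on which $Jx\ne0$. The curve is not constant on any subinterval, since $J$ vanishes on $S$. By (11), all forward chords near time $t$ lie in an arbitrarily narrow cone around $-Jx(t)$. So the curve is locally rectifiable, and its derivative with respect to arc length is $-Jx/\|Jx\|$. It is therefore an increasing reparametrization of an arc of an orbit of $e^{-\theta J}$. In particular $\|Jx\|$ is constant, so the interval is $\mathbb R$.

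Finally, $\theta$ is unbounded in both directions. Otherwise the cluster set at one end would be an invariant singleton. That point would be a solution at which $J$ does not vanish. ∎

We keep this origin and scale $J$ so that $\|J\|\le1$. Let $\Gamma$ be the closure of $\{e^{\theta J}:\theta\in\mathbb R\}$. It is a compact group of linear isometries that fixes $S$ pointwise. For $w\in R$, the set $\Gamma w$ is an invariant subset of $R$. We shall use the pseudometric

$$d(x,w)=\min_{g\in\Gamma}\|x-gw\|.$$

The function $\|J\cdot\|$ is $1$-Lipschitz for $d$, and $d(x,s)=\|x-s\|$ for $s\in S$.

The next proof compares two curves run with different clocks, an idea familiar from orbital stability theory [11].

**Lemma 3.4.** *If $x,x'$ are trajectories on $[0,\infty)$ with $x(0)=x'(0)$, then all their cluster points at $+\infty$ lie in one set $\Gamma w$ with $w\in R$.*

*Proof.* Pseudomonotonicity gives $\min\{f(y,z),f(z,y)\}\le0$. By (7), Lemma 2.5 applies with $C=0$ to $\|x(\alpha)-x'(\beta)\|^2$. So $x(\alpha_m)=x'(\beta_m)$ for some $\alpha_m+\beta_m=m$.

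By symmetry, we may assume that $\alpha_m\to\infty$ and $x(\alpha_m)\to w\in R$ along a subsequence. By Lemma 3.2 a), both $d(x(t),w)$ and $d(x'(t),w)$ are nonincreasing. Both have infimum zero. ∎

### 3.2. The selection theorem

We first estimate the effect of one proximal step near $R$. Keep the setting and notation of Subsection 3.1.

**Lemma 3.5.** *Let $w\in R$ and $\phi=\|Jw\|>0$. Let $x^k$ satisfy* (2), *and write $d_j=d(x^j,w)$. If $d_{k-1}\le\phi/8$ and $\|u^k\|\le\phi/8$, then*

$$d_k^2\le d_{k-1}^2+e_k+\frac{(\phi^2-\|Jx^{k-1}\|^2)_++(d_{k-1}+2\|u^k\|)^2}{\phi^2}\,\|u^k\|^2. \tag{12}$$

*In particular, $d_k^2\le d_{k-1}^2+e_k+\|u^k\|^2$.*

*Proof.* Write $x=x^{k-1}$, $y=x^k$ and $u=u^k$. Replace $w$ by a point of $\Gamma w$ nearest to $x$, and put

$$w_\theta=e^{\theta J}w,\qquad\psi_z(\theta)=\|z-w_\theta\|^2,\qquad I=\{\theta:|\theta|\le2\|u\|/\phi\}.$$

Then $\psi_z'=-2\langle z,Jw_\theta\rangle$ and

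$$\psi_z''=2\langle Jz,Jw_\theta\rangle=\|Jz\|^2+\phi^2-\|J(z-w_\theta)\|^2. \tag{13}$$

For $z\in\{x,y\}$ and $\theta\in I$ we have $\|z-w_\theta\|\le d_{k-1}+3\|u\|\le\phi/2$. Hence $\psi_z''\ge2\phi^2-2\phi\|z-w_\theta\|\ge\phi^2$ on $I$.

Moreover $\psi_x'(0)=0$ and $|\psi_x'-\psi_y'|\le2\phi\|u\|$. So $\psi_y'$ vanishes at some $\theta_1\in I$, which is a local minimizer of $\psi_y$.

By Theorem 3.3, a complete trajectory through $w_{\theta_1}$ runs along the curve $w_\theta$. Thus (7) gives $f(w_{\theta_1},y)\ge0$, and so $f(y,w_{\theta_1})\le0$. By (3),

$$d_k^2\le\psi_y(\theta_1)\le\psi_x(\theta_1)-\|u\|^2+e_k.$$

Let $m=\min_I\psi_x''\ge\phi^2$. Strong convexity on $I$ gives

$$\psi_x(\theta_1)\le\psi_x(0)+\frac{\psi_x'(\theta_1)^2}{2m}\le d_{k-1}^2+\frac{2\phi^2}{m}\|u\|^2.$$

By (13), $2\phi^2-m\le\phi^2-\|Jx\|^2+(d_{k-1}+2\|u\|)^2$. This proves (12). Since $\|Jx\|\ge7\phi/8$, the fraction in (12) is at most $24/64$. ∎

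**Theorem 3.6.** *Let $K\subset\mathbb R^n$ be nonempty, closed and convex. Let $f$ be pseudomonotone and satisfy $(A_1)$, $(A_2)$, and let $S\ne\emptyset$. Then there is a continuous retraction $\sigma:K\to S$ such that, for every $a\in K$,*

$$\lim_{\eta\downarrow0}\ \sup\Big\{\big\|\lim_kx^k-\sigma(a)\big\|:\ \{x^k\}\text{ is an $\eta$-sequence from }a\Big\}=0.$$

*Proof.* Fix $a$ and $\bar s\in S$. By (4), for $\eta\le1$ all $\eta$-sequences from $a$ lie in the compact set

$$K_0=\{x\in K:\|x-\bar s\|\le\|a-\bar s\|+3\}.$$

Call $p$ *attainable* if $p=\lim_n p_n$, where $p_n$ is the limit of an $\eta_n$-sequence $\{x_n^k\}_k$ from $a$ and $\eta_n\to0$. Attainable points exist and belong to $S$. We shall prove that there is only one.

The sequences in question are also $\eta_n$-sequences for the problem restricted to $K_0$. So we may assume that $K$ is compact. Let $p$ be attainable. We pass to subsequences in $n$ freely.

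*Step 1: the first phase.* By Lemma 3.1, the interpolants $X_n$ converge to a trajectory $x$ from $a$. Choose $T_n\to\infty$ so slowly that $X_n(T_n)-x(T_n)\to0$. We may assume that $X_n(T_n)$ tends to a cluster point $w_0$ of $x$.

Discard the iterates preceding $X_n(T_n)$ and renumber from zero. By Lemma 3.1,

$$x_n^0\to w_0,\qquad\sup_k\operatorname{dist}(x_n^k,R)\to0,\qquad\sup_k\|u_n^k\|\to0.$$

*Step 2: a clock for the second phase.* Put $x_n^\infty=p_n$ and

$$Q_n^k=\sum_{j=1}^k\|u_n^j\|^2\qquad(0\le k\le\infty).$$

By (4), all these numbers are less than a constant $\bar Q$. Along any subsequence we have

$$i_n\le j_n\le\infty,\quad Q_n^{j_n}-Q_n^{i_n}\to0\quad\Longrightarrow\quad d(x_n^{i_n},x_n^{j_n})\to0. \tag{14}$$

To see this, we may assume that $x_n^{i_n}\to w\in R$. If $w\in S$, use (4). Otherwise $Jw\ne0$. For large $n$, induction with the last assertion of Lemma 3.5 then gives

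$$d(x_n^k,w)^2\le d(x_n^{i_n},w)^2+2\eta_n+Q_n^k-Q_n^{i_n}\qquad(i_n\le k\le j_n).$$

This proves (14).

For $q\ge0$, let $k_n(q)$ be the first index with $Q_n^k\ge q$, or $\infty$ if there is none. Set $\xi_n(q)=x_n^{k_n(q)}$. For $r\geq0$,

$$Q_n^{k_n(q+r)}-Q_n^{k_n(q)}\le r+\sup_k\|u_n^k\|^2. \tag{15}$$

By (14), (15) and the Arzelà–Ascoli argument, a subsequence of $\xi_n$ converges uniformly for $d$ to a $d$-continuous curve $\xi:[0,\infty)\to R$. We may take $\xi(0)=w_0$, and $\xi(q)=p$ for $q\ge\bar Q$. By (4),

$$\xi(q)\in S\quad\Longrightarrow\quad\xi(q)=p. \tag{16}$$

*Step 3: a differential inequality.* Suppose that $w\in R$ satisfies

$$0<\|Jw\|\le\|J\xi(q)\|,\qquad d(\xi(q),w)<\|Jw\|/8.$$

We claim that

$$D^+_q\,d(\xi(q),w)^2\le\frac{d(\xi(q),w)^2}{\|Jw\|^2}. \tag{17}$$

Fix a small $\varepsilon>0$. By (14) and (15), for small $r$ and large $n$, all iterates with indices between $k_n(q)$ and $k_n(q+r)$ are within $d$-distance $\varepsilon$ of $\xi(q)$. Lemma 3.5 applies to these steps. For large $n$, the fraction in (12) is at most the right side of (17) plus $O(\varepsilon)$.

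Sum (12) over these steps and use (15). Letting $n\to\infty$, then $r\downarrow0$, then $\varepsilon\downarrow0$, we obtain (17).

*Step 4: uniqueness.* Let $p'$ be another attainable point, with corresponding curve $\xi'$. Put

$$E(q,q')=d(\xi(q),\xi'(q'))^2.$$

By Lemma 3.4, $E(0,0)=0$.

Suppose that $p\ne p'$. At a zero of $E$, neither curve can be in $S$. Indeed, they would then be at the same solution, and (16) would give $p=p'$. So the zero set of $E$ is a compact subset of $[0,\bar Q]^2$. Take a zero $(q,q')$ that maximizes $q+q'$. There,

$$\|J\xi(q)\|=\|J\xi'(q')\|=:\phi_0>0.$$

Near $(q,q')$, both norms exceed $\phi_0/2$ and $\sqrt E<\phi_0/16$. At each such point, apply (17) to the curve with the larger value of $\|J\cdot\|$, taking for $w$ the position of the other curve. This gives

$$\min\{D_q^+E,\,D_{q'}^+E\}\le4E/\phi_0^2.$$

Lemma 2.5 now produces a zero with a larger sum of coordinates, a contradiction. Hence $p=p'$.

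Return to the original set $K$, and let $\sigma(a)$ be the unique attainable point. The limit in the statement follows by compactness of $K_0$. By (4), $\sigma(a)=a$ for $a\in S$. Finally, if $\|a'-a\|\le\eta/2$ and $\eta'\le\eta/2$, every $\eta'$-sequence from $a'$ is an $\eta$-sequence from $a$. So $\sigma$ is continuous. ∎

### 3.3. Failure in infinite dimension

Like the examples of Baillon [2] and Güler [10], the following construction uses a descent path that escapes through infinitely many directions. The added feature is a sequence of shortcuts that lead alternately toward two different solutions.

**Theorem 3.7.** *There are a bounded closed convex set $K$ in a separable Hilbert space, a bifunction $f$ satisfying the standing assumptions, and a point $a\in K$ with the following property. For every sufficiently large $c$, two sequences satisfying* (2) *with $x^0=a$, $c_k=c$ and $\delta_k=0$ have weak limits more than $1/100$ apart.*

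*Proof.* *The sets.* Let $\mathcal H=L^2(\mathbb R)\times\mathbb R$, and put

$$\chi(r)=\sqrt3\,(1-2|r|)_+,\qquad\gamma(t)=(\chi(\cdot-t),0).$$

The curve $\gamma$ is $C^1$, lies on the unit sphere and has speed $2\sqrt3<4$. The product $\langle\gamma(t),\gamma(t')\rangle$ is a nonincreasing function of $|t-t'|$.

Let $S=\{0\}\times[0,\frac1{50}]$ and $\kappa=10^{-3}$. The index $n$ runs through $4,8,12,\dots$, and $s_n$ alternates between the endpoints of $S$. Define

$$b_n(t)=s_n+\kappa\min\{1,(n+2-t)_+\}\,(\mathbf 1_{[n-1,n+3]},0),\qquad b_n=b_n(n+1).$$

For $t\ge0$, let $M_t$ be the closed convex hull of $S$, all $b_n(t)$, and all $\gamma(r)$ with $r\ge t$. These sets decrease, are Lipschitz in $t$ for the Hausdorff distance, and have intersection $S$. Checking on the generators gives

$$\langle\gamma(t)-\gamma(t'),y\rangle\ge0\qquad(t'\le t,\ y\in M_t). \tag{18}$$

Also,

$$\langle\gamma(n)-b_n,b_n\rangle\ge\tfrac{\sqrt3}2\kappa-4\kappa^2-\tfrac1{2500}=:\mu>0,$$

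whereas $\langle\gamma(n)-b_n,y\rangle\le0$ for every other generator $y$ of $M_{n+1}$. So $b_n$ is the projection of $\gamma(n)$ onto $M_{n+1}$.

Fix a small $\rho>0$, and choose $\varepsilon>0$ with $\varepsilon^2+8\varepsilon<\rho^2/4$. Put

$$g_t=\operatorname{dist}(\cdot,M_t)-\varepsilon e^{-t},\qquad g_\infty=\sup_tg_t,\qquad C_t=\{g_t\le0\},\qquad K=C_0.$$

For $x\in K$, the function $t\mapsto g_t(x)$ is continuous and strictly increasing on $[0,\infty]$. It has a unique zero $t(x)$, and $t(x)=\infty$ exactly on $S$. The superlevel sets of $t(\cdot)$ are the closed convex sets $C_t$, so $t(\cdot)$ is weakly upper semicontinuous.

*The bifunction.* Let $P_n$ be the projection onto $C_{n+1}$, and let $B_n$ be the closed ball of radius $\rho$ about $\gamma(n)$. For $x\in B_n$ we have $\|P_nx-b_n\|\le\rho+\varepsilon$. The function

$$\psi_n(y)=\sup_{x\in B_n}\big(\langle x-P_nx,y-P_nx\rangle\big)_+$$

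is convex and continuous, and vanishes on $C_{n+1}$.

For $y\in K$, the inner products in this formula differ from $\langle\gamma(n)-b_n,y-b_n\rangle$ by $O(\rho)$, uniformly in $n$. The $L^2$ component of $\gamma(n)-b_n$ tends weakly to zero, so

$$\limsup_n\,\langle\gamma(n)-b_n,y-b_n\rangle\le-\mu+\varepsilon.$$

Thus, if $\rho$ is small enough, each $y\in K$ has $\psi_n(y)=0$ for all but finitely many $n$. We also require $\rho+\varepsilon\le\kappa$. With numbers $\Lambda_n>0$ to be chosen, set

$$f(x,y)=g_{t(x)}(y)+\sum_{n:\ n+1\le t(x)}\Lambda_n\psi_n(y).$$

This bifunction is finite, vanishes on the diagonal and satisfies $(A_2)$. For fixed $y$ it is a nondecreasing upper semicontinuous function of $t(x)$, which gives $(A_1)$. It is negative, zero or positive according as $t(y)$ is greater than, equal to or less than $t(x)$. Hence $f$ is pseudomonotone and has solution set $S$.

*Short steps.* Let $a=\gamma(0)-\varepsilon\gamma'(0)/\|\gamma'(0)\|$. By (18), $t(a)=0$. Put $x^0=a$ and $t_0=0$. As long as it is possible, choose a finite $t_k$ with $g_{t_k}(x^{k-1})=1/c$, and let $x^k$ be the projection of $x^{k-1}$ onto $C_{t_k}$.

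Then $t(x^k)=t_k$ and $cu^k=\nabla g_{t_k}(x^k)$. So $x^k$ solves (2) exactly, whatever the $\Lambda_n$ are. For a constant $C$,

$$\varepsilon(e^{-t_{k-1}}-e^{-t})\le g_t(x^{k-1})\le C(t-t_{k-1})\qquad(t\ge t_{k-1}).$$

Hence, for large $c$, the levels $t_k$ cross any given interval $[0,T]$, in increments that are $O(1/c)$.

Write $z_k=x^k-\gamma(t_k)$ and $v_k=\gamma(t_k)-\gamma(t_{k-1})$, so that $z_{k-1}=z_k+u^k+v_k$. The projection property gives $\langle z_k,u^k\rangle\ge0$, and (18) gives

$$\langle z_k,v_k\rangle\ge-\varepsilon e^{-t_k}\|v_k\|-\tfrac12\|v_k\|^2.$$

Therefore $\|z_k\|^2\le\|z_{k-1}\|^2+2\varepsilon e^{-t_k}\|v_k\|+\|v_k\|^2$. Summation gives

$$\|z_k\|^2\le\varepsilon^2+8\varepsilon+O(1/c)\qquad(t_k\le T).$$

So there are thresholds $\bar c_n\ge2$, increasing to infinity and independent of the $\Lambda_n$, such that the sequence visits $B_n$ whenever $c\ge\bar c_n$. Set $\Lambda_n=\bar c_{n+8}$.

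*Shortcuts.* Let $x\in B_n\cap K$ and $\ell(y)=\langle x-P_nx,y-P_nx\rangle$. We have $\|x-P_nx\|\ge1/2$ and $t(P_nx)=n+1$. For $2\le c\le\Lambda_n$,

$$f(P_nx,y)\ge\frac{\ell(y)}{\|x-P_nx\|}+\Lambda_n\ell(y)_+\ge c\,\ell(y).$$

Thus $P_nx$ is an exact proximal successor of $x$. It lies within $3\kappa$ of $s_n$. By (3), so does the weak limit of any exact continuation.

If $\bar c_{n+4}\le c\le\bar c_{n+8}$, the shortcuts at both $n$ and $n+4$ are available. The two resulting limits are at least $\frac1{50}-6\kappa>\frac1{100}$ apart. ∎

### 3.4. Application to pseudomonotone variational inequalities

Let $K\subset\mathbb R^n$ be nonempty, closed and convex. Problem $VI(K,F)$ asks for $x\in K$ and $v\in F(x)$ with $\langle v,y-x\rangle\ge0$ for all $y\in K$.

Suppose that $F$ is upper semicontinuous with nonempty compact convex values. Then

$$f(x,y)=\max_{v\in F(x)}\langle v,y-x\rangle$$

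satisfies $(A_1)$ and $(A_2)$, has the same solutions as $VI(K,F)$, and is pseudomonotone when $F$ is [12, Section 3.3]. Theorem 3.6 therefore gives the following.

**Corollary 3.8.** *Let $F$ be as above and pseudomonotone, and let $VI(K,F)$ be solvable. Consider sequences in $K$ with $x^0=a$ and $\sup_k c_k<\infty$ that satisfy*

$$\langle v^k+c_k(x^k-x^{k-1}),y-x^k\rangle\ge-\delta_k\quad\forall y\in K,\qquad v^k\in F(x^k).$$

*Their limits tend to $\sigma(a)$, uniformly over all choices, as $\inf_k c_k\to\infty$ and $\sum_k\delta_k/c_k\to0$.*

For Lipschitz operators, $\sigma(a)$ can be approximated using projections only.

**Corollary 3.9.** *Let $F:K\to\mathbb R^n$ be pseudomonotone and $L$-Lipschitz, and let $VI(K,F)$ be solvable. For $\tau>0$ with $\tau L<1$, let $p_\tau$ be the limit of the extragradient iteration*

$$x^0=a,\qquad y^k=P_K(x^{k-1}-\tau F(x^{k-1})),\qquad x^k=P_K(x^{k-1}-\tau F(y^k)).$$

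*Then $p_\tau\to\sigma(a)$ as $\tau\downarrow0$.*

*Proof.* Put $r_k=\|x^{k-1}-y^k\|$. It is known [9, Section 12.1.2] that the iteration converges to a solution, and that

$$\|x^k-s\|^2\le\|x^{k-1}-s\|^2-(1-\tau^2L^2)r_k^2\qquad(s\in S).$$

So the iterates lie in the set $K_0$ from the proof of Theorem 3.6. The problem restricted to $K_0$ selects the same point $\sigma(a)$. Since $\|x^k-y^k\|\le\tau Lr_k$, the iterates satisfy (2) on $K_0$ with

$$c_k=1/\tau,\qquad\delta_k=\tau L^2r_k\operatorname{diam}K_0.$$

Fix $\varepsilon>0$, and let $N$ be the first index with $\operatorname{dist}(x^N,S)<\varepsilon$. By compactness there is $m>0$, independent of $\tau\le1$, such that

$$r_k\ge\tau\|x^{k-1}-P_K(x^{k-1}-F(x^{k-1}))\|\ge m\tau\qquad(1\le k\le N).$$

Hence

$$\sum_{k\le N}\frac{\delta_k}{c_k}\le\frac{\tau L^2\operatorname{diam}K_0}{m}\sum_kr_k^2=O(\tau).$$

Continue from $x^N$ by exact proximal steps on $K_0$. By Theorem 3.6, the limit of this modified sequence tends to $\sigma(a)$ as $\tau\downarrow0$. That limit and $p_\tau$ both lie within $\varepsilon$ of $P_Sx^N\in K_0$. So $\limsup_{\tau\downarrow0}\|p_\tau-\sigma(a)\|\le2\varepsilon$. ∎

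Finally, we show that the second phase in the proof of Theorem 3.6 can change the selected solution.

**Proposition 3.10.** *There are a compact convex set $K\subset\mathbb R^5$, a Lipschitz pseudomonotone map $F$ on $K$, and $a\in K$ with the following properties. The solution of $\dot x=-F(x)$, $x(0)=a$, is periodic with mean $0$. Each of its points has projection $0$ onto $S$. Nevertheless, $\sigma(a)\ne0$.*

*Proof.* Write points of $\mathbb C\times\mathbb C\times\mathbb R$ as $x=(z,\kappa\zeta,h)$, where $\kappa\in(0,1)$ will be small. Let

$$K=\{|z|\le2,\ |\zeta|\le\tfrac12,\ 0\le h\le1\},\qquad Jx=(iz,2i\kappa\zeta,0),$$

$$\ell(x)=|z|-\operatorname{Re}\frac{\zeta\bar z^2}{|z|^2}+\frac{|z|^2+|\zeta|^2}{10}-\frac79-h.$$

On $K$ we have $\ell<0$ for $0<|z|\le\frac15$. So $\ell_+$ extends by zero to a Lipschitz function on $K$, and

$$F=J+\varepsilon\,\ell_+\nabla\ell$$

is Lipschitz for every $\varepsilon>0$.

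*Pseudomonotonicity.* Let $x\in K$ with $\ell(x)>0$, and let $y=(z',\kappa\zeta',h')\in K$. Put

$$\omega=\langle Jx,y\rangle,\qquad s=|\operatorname{Im}(\bar zz')|,\qquad\rho^2=|z'-z|^2+|\zeta'-\zeta|^2,$$

$$E(y)=\ell(x)+\langle\nabla\ell(x),y-x\rangle+\rho^2/10.$$

If $z'$ is a positive multiple of $z$, then $E(y)=\ell(y)$. If it is a negative multiple, then $E(y)=\ell(y)-2|z'|$. Thus $E\le\ell_+$ on the slice $s=0$. It follows that

$$E(y)\le\ell_+(y)+C_1s\rho,$$

with $C_1$ independent of $\kappa$. To see this, work in the coordinates $(z,\zeta,h)$ and project $z'$ onto $\mathbb Rz$, which moves it by at most $5s$. For $\rho\ge\frac1{10}$, use the Lipschitz continuity of $E-\ell_+$. For $\rho\le\frac1{10}$, use that the gradient of $E-\ell$ is $O(\rho)$ along the projecting segment.

Now $s\le|\omega|+\kappa^2\rho$. Fix $\kappa$ with $C_1\kappa^2\le\frac1{20}$. Then

$$\ell(x)+\langle\nabla\ell(x),y-x\rangle\le\ell_+(y)+C_2\omega^2,\qquad C_2=5C_1^2.$$

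For arbitrary $x,y\in K$, writing $p=\ell_+(x)$ and $q=\ell_+(y)$, we obtain

$$\langle F(x),y-x\rangle\le\omega+\varepsilon p(q-p)+\varepsilon C_2p\,\omega^2,$$

$$\langle F(y),x-y\rangle\le-\omega+\varepsilon q(p-q)+\varepsilon C_2q\,\omega^2.$$

Let $m$ bound $p$, $q$ and $|\omega|$ on $K\times K$. Fix $\varepsilon$ with $2\varepsilon C_2m^2\le1$ and $8\varepsilon^2C_2m^3\le1$. If both left sides are nonnegative, then $|\omega|\le2\varepsilon m|p-q|$. Their sum is then at most

$$-\varepsilon(1-8\varepsilon^2C_2m^3)(p-q)^2\le0,$$

so both vanish. Hence $F$ is pseudomonotone.

The points with $z=\zeta=0$ are zeros of $F$. They are the only solutions, by Proposition 2.2 a) applied with $y$ near the origin. Let $a=(1,\kappa/3,0)$. Since $\ell(e^{-tJ}a)=0$, the curve $e^{-tJ}a$ solves the differential equation, and it has the stated properties.

*The proximal limit.* Let $x^k$ be an exact proximal sequence from $a$ with $c_k=1/\tau$. Its last coordinate $h_k$ is nondecreasing, and its steps have length $O(\tau)$. We show that for some fixed $h_*>0$, the inequality $\lim_k h_k\le h_*$ is impossible for small $\tau$.

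Suppose it holds with $h_*<1$. Then $h_k-h_{k-1}=\tau\varepsilon\ell_+(x^k)$. Put $\bar x^k=(I+\tau J)^{-k}a$. These points have $|z|\le1$ and $|\zeta|\le\frac13$. If $h_*$ and $\tau$ are small, induction shows that the constraints on $z$ and $\zeta$ are inactive at $x^k$, and that

$$\|x^k-\bar x^k\|\le h_k\sup_{\{\ell>0\}\cap K}\|\nabla\ell\|. \tag{19}$$

Here we use that $(I+\tau J)^{-1}$ is nonexpansive.

At $\bar x^k$, the argument of $\zeta\bar z^2$ is $k(2\arctan\tau-\arctan2\tau)=O(k\tau^3)$. So, uniformly for bounded $k\tau^2$, we have $\ell(\bar x^k)=\lambda(k\tau^2)+o(1)$, where

$$\lambda(r)=e^{-r/2}-\tfrac13e^{-2r}+\tfrac1{10}\big(e^{-r}+\tfrac19e^{-4r}\big)-\tfrac79.$$

Since $\lambda(0)=0$ and $\lambda'(0)=\frac1{45}$, there are $r_0,\beta>0$ with $\lambda\ge2\beta$ on $[r_0,2r_0]$. For small $h_*$ and $\tau$, (19) gives $\ell_+(x^k)\ge\beta$ for at least $r_0/(2\tau^2)$ indices. Then $\lim_k h_k\ge\varepsilon\beta r_0/(2\tau)$, which is impossible for small $\tau$.

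Thus the last coordinate of $\sigma(a)$ is at least $h_*$. ∎

**Remark 3.11.** Theorem 3.6 gives no rate of convergence in $\eta$. The bifunction of Theorem 3.7 is unbounded on $K\times K$. We leave open whether the conclusion of Theorem 3.6 holds in infinite dimension for bounded bifunctions, or for monotone ones.
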